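# The Communication Cost of Learning Task Relationships

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task relationship learning fits one model per task, together with a covariance matrix that describes how the tasks are related. Suppose that $m$ tasks with $d$ features are stored on separate machines. If the covariance is given, a well-conditioned problem can be solved to high accuracy with $\tilde O(d)$ bits per machine. Distributed methods learn the covariance on a central server, where it appears to cost almost no communication. In this paper, we prove that learning it multiplies the communication by the number of tasks. For the squared loss, constant regularization, inverse polynomial accuracy and $m\le d\le m^{O(1)}$, the joint problem has communication complexity $\tilde\Theta(m^2d)$. Up to logarithmic factors, each entry of the covariance costs as much as a whole model. The lower bound holds for all randomized protocols, with arbitrary messages, any number of rounds and unlimited local computation. We match it with a deterministic primal-dual method that learns the models and their covariance in logarithmically many rounds.

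## 1 Introduction

Data for related prediction problems are often collected by different users or organizations and stay where they were collected. Multi-task learning lets such tasks help one another. Since one rarely knows in advance which tasks are related, Zhang and Yeung (2010) proposed to learn a task covariance matrix $\Sigma$ along with the matrix $W$ of task weights.

Liu, Pan and Ho (2017) brought this formulation to the parameter server. Their method alternates between a distributed $W$-step, in which every worker exchanges one vector per round, and a covariance step on the server. They prove linear convergence of the $W$-step for smooth losses, and note that the covariance step sends only one scalar to each worker. They do not bound the number of alternations. This leaves open the question behind their framework: can the relationships be learned with about as little communication as it takes to use them?

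We show that they cannot, and we determine the price. Our contributions are the following.

- We prove that in every accurate protocol, $\lfloor\min(m,d)/2\rfloor$ workers must each exchange $\tilde\Omega(d\min(m,d))$ bits. This holds even when every $W$-step is well conditioned. On our instances the bound is, up to logarithmic factors, the size of the worker's raw data.
- We give a method that attains this bound. With messages of $\tilde O(d)$ bits and $m\le d$, the joint problem therefore takes $\tilde\Theta(m)$ rounds, whereas a $W$-step takes $\tilde O(1)$. No rule for updating the covariance can remove the gap.
- As our main tool, we prove that if two players hold matrices $X,Y\in\mathbb R^{d\times N}$, then finding an approximate null vector of $X^\top Y$ takes $\tilde\Omega(Nd)$ bits, although the answer has only $N$ coordinates.

## 2 Related Work

**Distributed multi-task learning.** Smith et al. (2017) extended the alternating framework to stragglers and faults. Their convergence analysis also concerns the $W$-step. For fixed relationships, Wang et al. (2018) gave accelerated methods, and Hanzely et al. (2020) proved matching bounds for one regularizer under a span assumption. For the trace norm, which learns the shared structure, Wang, Kolar and Srebro (2016) gave round bounds that are polynomial in $1/\epsilon$. These results do not separate learned relationships from known ones.

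**Lower bounds for distributed optimization.** Arjevani and Shamir (2015) proved multi-round lower bounds under a structural assumption on the algorithm, and an unrestricted bound for one round. The quadratic bit lower bounds for regression in Vempala, Wang and Woodruff (2020) concern exact or relative-error solutions; see also Ghadiri et al. (2024). For approximate linear algebra, strong bounds are known for streaming algorithms (Dagan, Kur and Shamir, 2019) and for matrix-vector queries (Braverman et al., 2020; Shamir, 2026). We need additive error and unrestricted interaction. We also need a bound that keeps growing with $d$ when the difficult subproblem has only $m$ unknowns.

**Techniques.** We use three published theorems, stated in Appendix A, and borrow several ideas. Our algorithm applies the gradient mapping for max-type functions (Nesterov, 2004) to the dual. Separating the signs of eigenvalues by geometrically spaced shifts follows Newman (1964). Sampling many nearly orthogonal copies of an input appears in Sherstov (2012). Hadar et al. (2019) exploit the fact that a protocol cannot increase the mutual information between its inputs. Publishing complementary parts of two inputs is a direct-sum device (Barak et al., 2013), and we isolate one worker as in Phillips, Verbin and Zhang (2012).

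**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_*$ for the trace norm. The columns of $W$ and $B$ are $w_i$ and $b_i$. The matrix $G^\circ$ is $G$ without its last row. Logarithms are natural, $h$ is differential entropy, and $\gamma$ is the standard Gaussian law. Tildes hide powers of $\log(md)$.

## 3 Problem Statement

Worker $i\in\{1,\dots,m\}$ holds a least squares task
$$f_i(w)=\tfrac12\|\Phi_iw-y_i\|^2,\qquad w\in\mathbb R^d,\quad \|\Phi_i\|_{\rm op}\le1,\quad \|y_i\|\le1 .$$
Let $\lambda\in(0,1]$ and $\mathcal S=\{\Sigma\succeq0:\operatorname{tr}\Sigma=1\}$. The goal is to minimize
$$P(W,\Sigma)=\sum_{i=1}^m f_i(w_i)+\frac\lambda2\operatorname{tr}(W\Sigma^{-1}W^\top),\qquad W\in\mathbb R^{d\times m},\ \Sigma\in\mathcal S. \tag{1}$$
For singular $\Sigma$, we use the pseudoinverse if the rows of $W$ lie in the range of $\Sigma$, and the value $+\infty$ otherwise. Minimizing over $\Sigma$ gives (Argyriou, Evgeniou and Pontil, 2008)
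$$P(W)=\sum_i f_i(w_i)+\frac\lambda2\|W\|_*^2. \tag{2}$$
We write $P^*$ for the minimum.

The server has no data and has a separate link to each worker. It repeatedly sends a message to a worker of its choice and receives a reply. Messages are self-delimiting bit strings, computation is free, and all parties share random coins. The *load* of a worker is the number of bits that cross its link. A *round* consists of at most one exchange with every worker. A protocol is *$\epsilon$-accurate* if, on every instance, the server outputs $\hat W$ with $P(\hat W)\le P^*+\epsilon$ with probability at least $0.99$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $m,d\ge2$ satisfy $\min(m,d)\ge\log^C(md)$, and let $0<\epsilon\le\lambda(md)^{-30}$. There are a distribution over instances and a set of $\lfloor\min(m,d)/2\rfloor$ workers such that, in every $\epsilon$-accurate protocol, each of these workers has expected load at least*
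$$\frac{d\,\min(m,d)}{\log^C(md)} .$$

**Theorem 2.** *Let $\epsilon\in(0,1)$ and $\Lambda=\log(2md/(\lambda\epsilon))$. There is a deterministic $\epsilon$-accurate protocol with $O(\Lambda/\lambda)$ rounds in which every load is $O(d\min(m,d)\Lambda^2/\lambda)$. If $\Sigma\in\mathcal S$ is given, then $P(\cdot,\Sigma)$ can be minimized to accuracy $\epsilon$ with loads $O(d\Lambda^2/\lambda)$.*

**Corollary 3.** *Fix $\lambda$, let $m\le d\le m^{O(1)}$, and let $\epsilon=\lambda(md)^{-30}$.*

1. *Problem (1) has total communication complexity $\tilde\Theta(m^2d)$, against $\tilde O(md)$ for every given $\Sigma$.*
2. *With messages of $\tilde O(d)$ bits, it takes $\tilde\Theta(m)$ rounds.*
3. *It takes $\tilde\Omega(m^2d)$ bits just to find $\hat\Sigma$ with $\min_WP(W,\hat\Sigma)\le P^*+\epsilon/2$.*

The first part combines the two theorems. For the second, divide the load by the message length, and split long messages into pieces. For the third, follow the search for $\hat\Sigma$ by one $W$-step.

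## 4 Dual Form with $\Sigma$ Free and Primal-Dual Certificates

To treat both cases of Theorem 2 together, let $\mathcal T$ be either $\mathcal S$ or a single point of $\mathcal S$. In this section and the next, $P^*$ is the minimum of (1) over $\Sigma\in\mathcal T$. The regularizer $R(W)=\min_{\Sigma\in\mathcal T}\frac\lambda2\operatorname{tr}(W\Sigma^{-1}W^\top)$ has conjugate
$$R^*(B)=\frac1{2\lambda}\max_{\Sigma\in\mathcal T}\langle\Sigma,B^\top B\rangle .$$
Hence a minimizer $W^*$ satisfies
$$b_i^*=-\nabla f_i(w_i^*),\qquad \lambda W^*=B^*\Sigma^*,\qquad \Sigma^*\in\arg\max_{\Sigma\in\mathcal T}\langle\Sigma,B^{*\top}B^*\rangle. \tag{3}$$
Moreover, $\|B^*\|^2\le2\sum_if_i(w_i^*)\le m$.

Given an estimate $V$ of $B^*$, put $H_i=\Phi_i^\top\Phi_i$ and define $B(\Sigma)$ column by column:
$$b_i(\Sigma)=(\lambda I+H_i)^{-1}\big(H_iV(I-\Sigma)e_i+\lambda\Phi_i^\top y_i\big). \tag{4}$$
Equivalently, $b_i(\Sigma)=-\nabla f_i(w_i)$, where $\lambda W=B(\Sigma)-V+V\Sigma$. We measure how well $\Sigma$ fits its own update by
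$$K(\Sigma)=V^\top B(\Sigma)+B(\Sigma)^\top V-V^\top V,\qquad \operatorname{res}(\Sigma)=\max_{\Sigma'\in\mathcal T}\langle\Sigma'-\Sigma,K(\Sigma)\rangle .$$

**Lemma 4.** *Some $\Sigma\in\mathcal T$ has $\operatorname{res}(\Sigma)=0$. For every $\Sigma\in\mathcal T$, with $B=B(\Sigma)$,*
$$(1+2\lambda)\|B-B^*\|^2\le\|V-B^*\|^2+\operatorname{res}(\Sigma), \tag{5}$$
$$P(V\Sigma/\lambda,\Sigma)-P^*\le\frac{\operatorname{res}(\Sigma)}{2\lambda}+\frac{\|B-V\|^2}{\lambda^2}. \tag{6}$$

Proofs that do not appear in the text are in Appendix B.

## 5 The Proposed Methodology

The map (4) is affine in $\Sigma$. A worker can therefore report its response to every possible covariance with $m+1$ vectors. The server chooses the covariance after it has seen these responses.

> **Algorithm 1.** Start from $V=0$ and repeat:
>
> 1. The server sends $V$ to all workers.
> 2. *Local update.* Worker $i$ returns $(\lambda I+H_i)^{-1}H_iV$ and $\lambda(\lambda I+H_i)^{-1}\Phi_i^\top y_i$.
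> 3. *Global update.* The server chooses $\Sigma\in\mathcal T$ minimizing $\operatorname{res}(\Sigma)$. It records $(V\Sigma/\lambda,\Sigma)$ and sets $V\leftarrow B(\Sigma)$.
>
> **Output:** the last recorded pair.

By (5), the method converges linearly, although (2) need not be strongly convex. If $\Sigma$ is given, the server sends only $V(I-\Sigma)e_i$ to worker $i$ and receives only $b_i(\Sigma)$. Learning $\Sigma$ thus leaves the round bound unchanged and lengthens each message by a factor of about $m$. We now show that this factor is necessary.

## 6 Communication Analysis

Section 6.1 gives a hard two-player problem on $N\times N$ matrices. Section 6.2 raises its cost from about $N^2$ to about $Nd$. Section 6.3 places one copy of it on each of many links.

### 6.1 Finding an Approximate Null Vector

In the problem $\mathrm{KER}_N$, Bob holds $A_1\in\mathbb R^{N\times N}$ and Alice holds $A_2\in\mathbb R^{N\times N}$. Both matrices have Frobenius norm at most $1/2$, and their entries are multiples of $\eta=N^{-14}$. Bob must output $v\ne0$ with
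$$\|(A_1+A_2)^\circ v\|\le N^{-12}\|v\| .$$
A solution always exists, since there are only $N-1$ equations.

**Lemma 5.** *There are a constant $c>0$ and a set of admissible sizes $N$, meeting $[t/2,t]$ for all large $t$, with the following property. For each admissible $N$ there is an input distribution $\pi$ on which every deterministic protocol for $\mathrm{KER}_N$ with error at most $1/4$ uses at least $cN^2/\log^6N$ bits.*

The idea is that one null vector of a suitable system tells whether a symmetric matrix has at least $k$ negative eigenvalues. The eigenvalues of a Gaussian matrix fluctuate so little that this bit solves a Gap-Hamming instance of nearly quadratic size.

### 6.2 Scaling with the Feature Dimension

We encode each input as a product of two tall matrices. Draw a pair from $\pi$, add independent uniform noise from $[-\eta/2,\eta/2)$ to every entry, and call the result $(A_1,A_2)$. Then
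$$\|A_1\|,\|A_2\|\le1,\qquad h(A_1,A_2)\ge-28N^2\log N. \tag{7}$$
For $D\ge6N$, take independent standard Gaussian matrices $X_1,Y_2,\Xi_1,\Xi_2\in\mathbb R^{D\times N}$ and set
$$Y_1=X_1(X_1^\top X_1)^{-1}A_1+\Xi_1^\perp,\qquad X_2=Y_2(Y_2^\top Y_2)^{-1}A_2^\top+\Xi_2^\perp. \tag{8}$$
Here $\Xi_1^\perp$ is the part of $\Xi_1$ orthogonal to the columns of $X_1$, and $\Xi_2^\perp$ is the part of $\Xi_2$ orthogonal to the columns of $Y_2$. Alice receives only $X=[X_1;X_2]\in\mathbb R^{2D\times N}$, and Bob receives only $Y=[Y_1;Y_2]$. Call their joint law $\mu$. By construction,
$$X_1^\top Y_1=A_1,\qquad X_2^\top Y_2=A_2,\qquad X^\top Y=A_1+A_2 .$$

Put $h_0=\frac{N^2}2\log(2\pi D)$. The next lemma says that a product of tall matrices loses entropy mainly through dependence between its factors. Information about the separate factors is heavily discounted.

**Lemma 6.** *Let $N/D\le\beta\le1/6$. Let $U,Z\in\mathbb R^{D\times N}$ and $S$ be random variables with $\mathbb E\,\mathrm{KL}(\mathbb P_{U,Z\mid S}\,\|\,\gamma)\le\beta^2ND$. Then*
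$$h(Z^\top U\mid Z,S)\ge h_0-I(U;Z\mid S)-6\beta N^2 .$$

Under $\mu$, nearly all the dependence between $X$ and $Y$ is spent on giving the two products their prescribed law. Communication cannot create more dependence. It follows that a short transcript says little about the products.

**Lemma 7.** *We have $\Delta:=\mathrm{KL}(\mu\|\gamma)\le2h_0-h(A_1,A_2)+1$. Suppose that $N/D\le\beta\le1/6$ and $\Delta+L\le\beta^2ND$. Then the transcript $\Pi$ of any deterministic $L$-bit protocol on $(X,Y)\sim\mu$ satisfies*
$$I(A_1,A_2;\Pi\mid X_1,Y_2)\le12\beta N^2+1 .$$

Compressing this transcript and applying Lemma 5 gives the two-player bound.

**Theorem 8.** *There is a constant $C_1$ with the following property. Let $D$ be large, let $\beta=\log^{-C_1}D$, and let $N$ be admissible with $1/\beta\le N\le\beta^3D$. Suppose that a randomized protocol lets Bob find $v\neq 0$ with*
$$\|(X^\top Y)^\circ v\|\le N^{-13}\|v\|$$
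*with probability at least $0.96$ over $(X,Y)\sim\mu$ and its coins. Then it uses more than $\beta^2ND/4$ bits in the worst case.*

### 6.3 Effect of Task Relationships on Communication

A given covariance makes the regularizer strongly convex. A learned covariance creates flat directions, along which one task can move freely in a subspace determined by the other tasks. The following inequality identifies that subspace.

**Lemma 9.** *Let $Q\in\mathbb R^{d\times m}$ have $\|Q\|_{\rm op}\le1$, and let $W^\perp$ be the part of $W$ orthogonal to the columns of $Q$. Then*
$$\|W\|_*^2\ge\langle Q,W\rangle^2+\|W^\perp\|^2 .$$

*Proof.* Let $O=W^\perp/\|W^\perp\|$, or $O=0$ if $W^\perp=0$. Since $Q^\top O=0$, we have $\|aQ+bO\|_{\rm op}\le1$ whenever $a^2+b^2=1$. Thus $\|W\|_*\ge a\langle Q,W\rangle+b\|W^\perp\|$. Maximize over $(a,b)$. ∎

We can now describe the distribution in Theorem 1. Set
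$$D=\lfloor d/4\rfloor,\qquad m_0=\lfloor\min(m,d)/2\rfloor,\qquad \tau=(md)^{-4}.$$
Take $\beta$ from Theorem 8, and take an admissible $N\in[t/2,t]$, where $t=\beta^3\min(m,D)$. View $\mathbb R^{2D}\oplus\mathbb R^{m_0}$ as a subspace of $\mathbb R^d$. Draw $Y$ from its marginal under $\mu$, and draw an independent uniform unit vector $g\in\mathbb R^{2D}$. There are three kinds of workers.

- **Frame workers.** There are $N$ of them. Their vectors $q_j$ form an orthonormal basis of the column space of $Y$, and
$$f_j(w)=\tfrac12\big(\langle q_j,w\rangle-\tfrac12\big)^2 .$$
- **Hard workers.** There are $m_0$ of them. Their vectors $q_i$ form the standard basis of $\mathbb R^{m_0}$. Each has an independent sample $X^{(i)}$ from the law of $X$ given $Y$. Let $\bar X_i$ consist of the first $N-1$ columns of $X^{(i)}/\|X^{(i)}\|$. Then
$$f_i(w)=\tfrac12\big(\langle q_i,w\rangle-\tfrac12\big)^2+\tfrac18\|\bar X_i^\top w\|^2+\tfrac18(\langle g,w\rangle-\tau)^2 .$$
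- **Idle workers.** All others have $f_i=0$ and $q_i=0$.

All these tasks satisfy the normalization of Section 3. In an optimal solution, each hard worker must use a vector in the column space of $Y$ that is orthogonal to the columns of $\bar X_i$. Finding that vector is the problem of Theorem 8.

## 7 Conclusion and Future Work

For the squared loss and constant $\lambda$, we have determined the communication needed to learn task relationships to high accuracy, up to logarithmic factors. It exceeds the cost of using known relationships by a factor of $m$ when $m\le d$. The lower bound also applies to any class of losses that contains the squared loss, and to the ordinary trace norm penalty (see the end of Appendix B.6).

Several questions remain. We have not optimized the exponent $30$ or the dependence on $\lambda$, and we do not determine the cost at moderate accuracy. For $m\gg d$, our bounds match for the largest load but not for the sum of the loads. Finally, Algorithm 1 relies on affine local responses, so a matching upper bound for other smooth losses needs a different idea.

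# Appendix

## A Technical Lemmas

**Lemma 10** (Chakrabarti and Regev, 2012). *Alice and Bob hold $x,y\in\{\pm1\}^p$ with $|\langle x,y\rangle|\ge\sqrt p$. Every public-coin protocol that finds the sign of $\langle x,y\rangle$ with error at most $1/3$ uses $\Omega(p)$ bits.*

**Lemma 11** (Barak et al., 2013; compression to external information). *There is a constant $c_0$ with the following property. Consider a private-coin $L$-bit protocol and any distribution on a finite set of input pairs. Let $I$ be the mutual information between the input pair and the transcript. For each fixed $\alpha>0$, a public-coin protocol with $O((I+1)\log^{c_0}(L+2))$ bits lets Bob produce a transcript whose joint law with the inputs is within total variation distance $\alpha$ of the original.*

**Lemma 12** (from the bulk central limit theorem of O'Rourke, 2010). *Let $k=\lceil3n/4\rceil$. A matrix $\Gamma$ from the $n\times n$ Gaussian orthogonal ensemble can be scaled by a deterministic factor so that, with probability $1-o(1)$, its $k$-th smallest eigenvalue is within $(\log n)/n$ of $1$ and $\|\Gamma\|_{\rm op}=O(1)$.*

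The cited theorem gives relative fluctuations of order $\sqrt{\log n}/n$ around the semicircle quantile. That quantile is a positive constant fraction of the spectral edge, so the norm bound is the standard one.

**Lemma 13.** *For any $j\le n$, a fixed $j\times j$ submatrix of an $n\times n$ Haar orthogonal matrix has smallest singular value at least $n^{-3}$ with probability $1-o(1)$.*

*Proof.* The $j$ columns have the law of $Z(Z^\top Z)^{-1/2}$, where $Z\in\mathbb R^{n\times j}$ is standard Gaussian. Consider the $j\times j$ block of $Z$ on the chosen rows. The distance from each of its rows to the span of the others is the modulus of a standard Gaussian. All these distances exceed $3n^{-2}$ with probability at least $1-3/n$, and then the smallest singular value of the block is at least $3n^{-5/2}$. Also, $\|Z\|_{\rm op}\le3\sqrt n$ with probability $1-o(1)$. ∎

## B Technical Proofs

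### B.1 Proof of Lemma 4

Kakutani's theorem, applied to $\Sigma\mapsto\arg\max_{\Sigma'\in\mathcal T}\langle\Sigma',K(\Sigma)\rangle$, gives a point with zero residual.

Now fix any $\Sigma\in\mathcal T$, and let $W$ be as after (4). Put $E=B-B^*$ and $F=V-B^*$, so that $K=B^\top B-(E-F)^\top(E-F)$. Using (3) and $0\preceq\Sigma^*\preceq I$,
$$\begin{aligned}
2\langle E,V\Sigma\rangle&=\langle\Sigma,K\rangle-\langle\Sigma,B^{*\top}B^*\rangle+\langle\Sigma,F^\top F\rangle\\
&\ge\langle\Sigma^*,K-B^{*\top}B^*\rangle-\operatorname{res}(\Sigma)\\
&\ge2\langle E,B^*\Sigma^*\rangle-\|E-F\|^2-\operatorname{res}(\Sigma).
\end{aligned}$$
Since $0\preceq H_i\preceq I$, we have $\langle E,W-W^*\rangle\le-\|E\|^2$. Also, $\lambda(W-W^*)=E-F+V\Sigma-B^*\Sigma^*$. Therefore
$$-2\lambda\|E\|^2\ge2\langle E,E-F\rangle-\|E-F\|^2-\operatorname{res}(\Sigma)=\|E\|^2-\|F\|^2-\operatorname{res}(\Sigma),$$
which is (5).

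For (6), put $\hat W=V\Sigma/\lambda$. Convexity and Fenchel's inequality give
$$P^*\ge\sum_if_i(w_i)+\langle B,W\rangle-R^*(B).$$
Smoothness gives
$$\sum_if_i(\hat w_i)\le\sum_if_i(w_i)-\langle B,\hat W-W\rangle+\frac{\|B-V\|^2}{2\lambda^2}.$$
The regularizer at $(\hat W,\Sigma)$ equals $\langle\Sigma,V^\top V\rangle/(2\lambda)$. Combining these,
$$P(\hat W,\Sigma)-P^*\le R^*(B)-\frac{\langle\Sigma,K\rangle}{2\lambda}+\frac{\|B-V\|^2}{2\lambda^2}.$$
Finally, $2\lambda R^*(B)\le\max_{\Sigma'\in\mathcal T}\langle\Sigma',K\rangle+\|B-V\|^2$, and $\lambda\le1$. ∎

### B.2 Proof of Theorem 2

Run Algorithm 1 with messages rounded so that the server knows $B(\Sigma)$ within $\delta$ for all $\Sigma\in\mathcal T$. Its computed residuals are then off by at most $4\delta\|V\|$, so its choice has $\operatorname{res}(\Sigma)\le8\delta\|V\|$. It rounds the next iterate $V^+$ with a further error of at most $\delta$. Since $(1+2\lambda)^{-1/2}\le1-\lambda/3$, inequality (5) gives
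$$\|V^+-B^*\|\le(1-\lambda/3)\|V-B^*\|+\sqrt{8\delta\|V\|}+2\delta .$$

Let $\xi=\lambda\sqrt\epsilon/4$, and choose $\delta$ with $\sqrt{24\delta\sqrt m}+2\delta=\lambda\xi/6$. By induction, after $t$ rounds,
$$\|V-B^*\|\le(1-\lambda/3)^t\sqrt m+\xi/2\qquad\text{and}\qquad\|V\|\le3\sqrt m .$$
After $O(\Lambda/\lambda)$ rounds we have $\|V-B^*\|\le\xi$, and hence $\|B-V\|\le3\xi$. Then (6) bounds the error by $10\xi^2/\lambda^2\le\epsilon$. Each transmitted number needs $O(\Lambda)$ bits. A message contains $O(md)$ numbers, or $O(d)$ numbers if $\Sigma$ is given.

If $\Sigma$ is learned and $m>d$, each worker instead sends $H_i$ and $\Phi_i^\top y_i$ once, with $O(\Lambda)$ bits per entry. Up to an additive constant, this determines $P$ within $\epsilon/2$ on the ball $\|W\|_*\le\sqrt{m/\lambda}$. That ball contains every minimizer, and the server minimizes over it. ∎

### B.3 Proof of Lemma 5

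We reduce from Lemma 10. Let $n$ be large, $k=\lceil3n/4\rceil$ and $p=\lfloor n^2/(100\log^2n)\rfloor$. Put $\rho=\langle x,y\rangle/p$, so that $|\rho|\ge10(\log n)/n$.

**A symmetric matrix that records the sign.** The players publicly draw independent copies $\Gamma_1,\dots,\Gamma_p$ of the matrix in Lemma 12, and a uniform $\theta\in[1-1/n,1+1/n]$. Define
$$M=\frac1{\sqrt{2p}}\sum_{l=1}^p(x_l+y_l)\Gamma_l-\theta I .$$
This matrix has the law of $\sqrt{1+\rho}\,\Gamma-\theta I$. Let $\mathsf P_+$ and $\mathsf P_-$ project onto its positive and negative eigenspaces. With probability $1-o(1)$, uniformly in $x$ and $y$, the following hold.

- **(a)** Every eigenvalue of $M$ has modulus in $[n^{-3},n]$.
- **(b)** If $\rho<0$, then $\|\mathsf P_-u\|\ge n^{-3}\|u\|$ for all $u$ supported on the first $k$ coordinates.
- **(c)** If $\rho>0$, then $\|\mathsf P_+u\|\ge n^{-3}\|u\|$ for all $u$ supported on the first $n-k+1$ coordinates.

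For (a), the random shift $\theta$ falls within $n^{-3}$ of one of $n$ given numbers with probability at most $1/n$. For (b) and (c), Lemma 12 shows that the $k$-th smallest eigenvalue of $M$ has the sign of $\rho$. So $M$ has at least $k$ negative eigenvalues if $\rho<0$, and at least $n-k+1$ positive ones if $\rho>0$. Its eigenbasis is Haar distributed, and Lemma 13 applies.

**A linear system that reads the sign.** Let $a_1,\dots,a_J$ list the powers of two in $[n^{-3}/2,n]$, each repeated $\lceil5\log_3n\rceil$ times. Then $J=O(\log^2n)$. For $z\in[n^{-3},n]$, every factor $|z-a_l|/(z+a_l)$ is at most $1$, and those with $a_l\le z\le2a_l$ are at most $1/3$. Hence
$$\prod_{l=1}^J\frac{|z-a_l|}{z+a_l}\le n^{-5}. \tag{9}$$
For unknowns $v=(v_0,\dots,v_J)$ with $v_l\in\mathbb R^n$, impose
$$(M+a_lI)v_l=(M-a_lI)v_{l-1},\qquad l=1,\dots,J. \tag{10}$$
Require also that the last $n-k$ coordinates of $v_0$ and the last $k-1$ coordinates of $v_J$ vanish. This gives $N-1$ equations in $N=(J+1)n$ unknowns. We call these values of $N$ admissible. The ratio of consecutive values tends to $1$.

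Suppose that a unit vector $v$ satisfies the system with residual at most $n^{-9}$. On the positive eigenspace, solve (10) forward. On the negative eigenspace, solve it backward. Each step is a contraction, and by (a) it adds an error of at most $n^3\cdot n^{-9}$. Since $J\le n$, for all $l$ we get
$$\|\mathsf P_+v_l\|\le\|v_0\|+n^{-5},\qquad\|\mathsf P_-v_l\|\le\|v_J\|+n^{-5}.$$
As $\|v\|=1$, this forces $\max(\|v_0\|,\|v_J\|)\ge1/n$. At the two ends, (9) gives
$$\|\mathsf P_+v_J\|\le2n^{-5},\qquad\|\mathsf P_-v_0\|\le2n^{-5}.$$
Both $v_0$ and $v_J$ are within $n^{-9}$ of their coordinate subspaces. If $\rho<0$, then (b) gives $\|v_0\|\le3n^{-2}$. If $\rho>0$, then (c) gives $\|v_J\|\le3n^{-2}$. Thus $\rho>0$ exactly when $\|v_0\|>\|v_J\|$.

**The reduction.** The coefficient matrix of the system is the sum of a matrix known to Alice and one known to Bob. With probability $1-o(1)$, each has Frobenius norm at most $n^2/4$. Each player appends a zero row, divides by $n^2$ and rounds to multiples of $\eta$. A player whose matrix is too large uses zero instead. A solution of the resulting instance of $\mathrm{KER}_N$, once normalized, has residual at most $n^2(N^{-12}+N^{-13})\le n^{-9}$ in the original system.

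So a public-coin protocol for $\mathrm{KER}_N$ with error $1/4$ finds the sign of $\rho$ with error $1/4+o(1)$. By Lemma 10, it uses $\Omega(p)=\Omega(N^2/\log^6N)$ bits. The input set is finite, so Yao's minimax principle supplies $\pi$. ∎

### B.4 Proof of Lemma 6

Write $\kappa=\beta^2ND$ and $r=\lfloor\beta D/N\rfloor\ge\beta D/(2N)$. Given $(U,S)$, draw independent copies $Z_1,\dots,Z_r$ from the conditional law of $Z$. Let $\mathbf Z=[Z_1,\dots,Z_r]\in\mathbb R^{D\times rN}$.

**The copies span a large volume.** Let $\mathsf P_l$ project onto the orthogonal complement of the columns of $Z_1,\dots,Z_{l-1}$. Then
$$\det(\mathbf Z^\top\mathbf Z)=\prod_{l=1}^r\det(Z_l^\top\mathsf P_lZ_l).$$
Convexity of KL divergence and the chain rule give
$$\mathbb E\,\mathrm{KL}(\mathbb P_{Z_l\mid Z_{<l},S}\|\gamma)\le\mathbb E\,\mathrm{KL}(\mathbb P_{Z\mid U,S}\|\gamma)\le\kappa .$$
In particular, $\mathbf Z$ has full column rank almost surely.

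If $Z_l$ were standard Gaussian, the $l$-th determinant would be a product of $N$ independent chi-square variables, each with at least $D-rN$ degrees of freedom. For a positive integer $t<\nu/2$,
$$\mathbb E(\chi^2_\nu)^{-t}=\prod_{j=1}^t(\nu-2j)^{-1}\le(\nu-2t)^{-t}.$$
Apply the variational inequality $\mathbb E_{\mathbb P}\varphi\le\mathrm{KL}(\mathbb P\|\gamma)+\log\mathbb E_\gamma e^\varphi$ to $\varphi=-t\log\det(Z_l^\top\mathsf P_lZ_l)$, with $t=rN$. Summing over $l$ gives
$$\mathbb E\log\det(\mathbf Z^\top\mathbf Z)\ge rN\log(D-3rN)-\kappa/N. \tag{11}$$
Finite KL divergence implies finite second moments, so this expectation and the entropies below are finite.

**The copies reveal a bounded amount about $U$.** They are conditionally independent, so $I(U;\mathbf Z\mid S)\le rI(U;Z\mid S)$. Therefore
$$\mathbb E\,\mathrm{KL}(\mathbb P_{U\mid\mathbf Z,S}\|\gamma)\le\kappa+rI(U;Z\mid S). \tag{12}$$
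For fixed $\mathbf Z$ and standard Gaussian $U$, the density of $\mathbf Z^\top U$ is at most $\det(2\pi\mathbf Z^\top\mathbf Z)^{-N/2}$. By data processing, the left side of (12) is thus at least
$$-h(\mathbf Z^\top U\mid\mathbf Z,S)+\frac N2\,\mathbb E\log\det(2\pi\mathbf Z^\top\mathbf Z).$$
Subadditivity of entropy gives $h(\mathbf Z^\top U\mid\mathbf Z,S)\le r\,h(Z^\top U\mid Z,S)$. Insert (11) and divide by $r$ to obtain
$$h(Z^\top U\mid Z,S)\ge h_0-I(U;Z\mid S)+\frac{N^2}2\log\Big(1-\frac{3rN}D\Big)-\frac{3\kappa}{2r}.$$
Since $3rN/D\le3\beta\le1/2$ and $r\ge\beta D/(2N)$, each of the last two terms is at least $-3\beta N^2$. ∎

### B.5 Proof of Lemma 7 and Theorem 8

**The bound on $\Delta$.** Condition on $(X_1,Y_2)$, which has the same law under $\mu$ and $\gamma$. Under $\gamma$, the columns of $X_1^\top Y_1$ are independent with law $\mathcal N(0,X_1^\top X_1)$, and likewise for $Y_2^\top X_2$. Under both laws, the orthogonal parts in (8) have the same distribution and are independent of the products. Using $\mathbb E(X_1^\top X_1)^{-1}=I/(D-N-1)$, we find
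$$\Delta=-h(A_1,A_2)+N\,\mathbb E\log\det(2\pi X_1^\top X_1)+\frac{\mathbb E\|A_1\|^2+\mathbb E\|A_2\|^2}{2(D-N-1)} .$$
The second term is at most $2h_0$ by Jensen's inequality, and the third is at most $1$.

**The information in the transcript.** Each message is a function of one input and the earlier messages. Conditioning on it therefore cannot increase the mutual information between the inputs. Hence
$$I(X;Y\mid\Pi)\le I(X;Y)\le\Delta .$$
Write $T=(X_1,Y_2,\Pi)$. Expand the left side by the chain rule, drop the term $I(X_1;Y_2\mid\Pi)$, and use $I(Y_1;X_2\mid T)\ge I(A_1;A_2\mid T)$. This gives
$$I(X_1;Y_1\mid Y_2,\Pi)+I(X_2;Y_2\mid X_1,\Pi)+I(A_1;A_2\mid T)\le\Delta. \tag{13}$$

We also have $\mathbb E\,\mathrm{KL}(\mathbb P_{X,Y\mid\Pi}\|\gamma)\le\Delta+L\le\beta^2ND$. By the chain rule, Lemma 6 applies to $(U,Z,S)=(Y_1,X_1,(Y_2,\Pi))$ and to $(X_2,Y_2,(X_1,\Pi))$. It yields
$$h(A_1\mid T)\ge h_0-I(X_1;Y_1\mid Y_2,\Pi)-6\beta N^2,$$
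$$h(A_2\mid T)\ge h_0-I(X_2;Y_2\mid X_1,\Pi)-6\beta N^2 .$$
Add these, subtract $I(A_1;A_2\mid T)$, and use (13):
$$h(A_1,A_2\mid T)\ge2h_0-\Delta-12\beta N^2\ge h(A_1,A_2)-1-12\beta N^2 .$$
Since $(A_1,A_2)$ is independent of $(X_1,Y_2)$, Lemma 7 follows.

**Compression.** Take $C_1=c_0+7$, and suppose that the protocol in Theorem 8 uses at most $\beta^2ND/4$ bits. Fix its coins so that its error under $\mu$ is at most $0.04$. Let Bob normalize his answer, round it within $N^{-13}$, and append it to the transcript. This adds $O(N\log N)$ bits, so the total is $L\le\beta^2ND/2$. By (7) and $N\le\beta^3D$,
$$\Delta\le31N^2\log D\le\beta^2ND/2 .$$
Lemma 7 now bounds the information by $12\beta N^2+1\le13\beta N^2$.

We use this protocol to solve $\mathrm{KER}_N$ on $\pi$. The players draw $X_1$ and $Y_2$ publicly. Each privately adds the uniform noise to their own matrix. Alice then builds $X_2$ and Bob builds $Y_1$ from (8), with private Gaussians. They run the protocol on $(X,Y)$, which has law $\mu$. The noise and the rounding change the relative residual by $O(N^{-13})$. So the vector in the transcript solves $\mathrm{KER}_N$ with probability at least $0.96$.

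The original inputs are functions of their noisy versions. By Markov's inequality, we can therefore fix $(X_1,Y_2)$ so that the error is at most $0.12$ and the information between the inputs and the transcript is at most $39\beta N^2$. Lemma 11 with $\alpha=0.1$ gives a protocol with error below $1/4$ and cost
$$O(\beta N^2\log^{c_0}D)=O(N^2/\log^7D).$$
After its coins are fixed, this contradicts Lemma 5 for large $D$. ∎

### B.6 Proof of Theorem 1

Take $C$ large compared with $C_1$. The hypothesis on $m$ and $d$ then ensures that both are large and that the parameters of Section 6.3 satisfy the conditions of Theorem 8. Let $Q=[q_1,\dots,q_m]$, and let $m'=N+m_0$ be the number of active workers.

**The optimal value.** Define
$$P_0=\min_{u\in\mathbb R^{m'}}\ \frac12\sum_j\Big(u_j-\frac12\Big)^2+\frac\lambda2\Big(\sum_ju_j\Big)^2 .$$
The minimum is attained when every $u_j$ equals $s=1/(2(1+\lambda m'))\ge1/(4m)$. Taking $u_j=\langle q_j,w_j\rangle$, Lemma 9 gives, for every $W$,
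$$P(W)\ge P_0+\frac\lambda2\|W^\perp\|^2+\frac18\sum_{i\text{ hard}}\Big(\|\bar X_i^\top w_i\|^2+(\langle g,w_i\rangle-\tau)^2\Big). \tag{14}$$

The column space of $Y$ has dimension $N$ almost surely. For each hard worker, it therefore contains a unit vector $z_i$ with $\bar X_i^\top z_i=0$, chosen independently of $g$. We have $\mathbb P(|\langle g,z_i\rangle|\le a)\le a\sqrt d$. So, with probability at least $0.99$, all hard workers satisfy $|\langle g,z_i\rangle|\ge1/(100m\sqrt d)$.

On this event, let $\Theta\in\mathbb R^{N\times m_0}$ have as its columns the coordinates of $\tau z_i/\langle g,z_i\rangle$ in the frame basis. Then $\|\Theta\|\le100m^{3/2}\sqrt d\,\tau\le s$, so
$$\Psi=\begin{pmatrix}sI&\Theta\\ \Theta^\top&sI\end{pmatrix}\succeq0 .$$
Take $W=Q\Psi$ on the active workers and zero elsewhere. Then $\langle q_j,w_j\rangle=s$ for every active worker, and $\|W\|_*=\operatorname{tr}\Psi=m's$. The last two terms of every hard worker's loss vanish. Hence $P^*=P_0$.

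**An accurate solution gives a null vector.** Suppose in addition that $P(\hat W)\le P^*+\epsilon$, and put $\delta=\sqrt{8\epsilon/\lambda}$. Fix a hard worker $i$, and write $X=X^{(i)}$. By (14), each of
$$\|\hat W^\perp\|,\qquad\|\bar X_i^\top\hat w_i\|,\qquad|\langle g,\hat w_i\rangle-\tau|$$
is at most $\delta$. Let $Yv$ be the projection of $\hat w_i$ onto the column space of $Y$. It differs from the $\mathbb R^{2D}$ component of $\hat w_i$ by at most $\delta$. Consequently $\|\bar X_i^\top Yv\|\le2\delta$ and $\|Yv\|\ge\tau-2\delta\ge\tau/2$. Thus $v\ne0$ and
$$\frac{\|(X^\top Y)^\circ v\|}{\|v\|}\le\frac{4\delta\|X\|\|Y\|}\tau. \tag{15}$$
By (8), both $\mathbb E\|X\|^2$ and $\mathbb E\|Y\|^2$ are at most $2ND\le d^2$. So $\|X\|\|Y\|\le100d^2$ with probability at least $0.99$. Since $\delta\le3(md)^{-14}$ and $N\le\sqrt{md}$, the right side of (15) is then at most $1200(md)^{-8}\le N^{-13}$.

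**Isolating one link.** Let $\ell$ be the expected load of worker $i$ in an $\epsilon$-accurate protocol. Given $(X,Y)\sim\mu$, Alice and Bob draw $g$ publicly. Alice plays worker $i$. Bob plays the server and all other workers, sampling the other hard workers from the law of $X$ given $Y$. The resulting instance has exactly the distribution of Section 6.3, and only the bits on link $i$ pass between the players. They stop if more than $100\ell$ bits would be needed. Otherwise Bob computes $v$ from $\hat W$.

There are four sources of failure: the original protocol, the choice of $g$, the norm bound and the early stop. Each has probability at most $0.01$. Theorem 8 therefore gives
$$\ell\ge\frac{\beta^2ND}{400}\ge\frac{\beta^5D\min(m,D)}{800}\ge\frac{d\min(m,d)}{\log^C(md)} .$$
This holds for every hard worker. ∎

**The ordinary trace norm.** The same bound holds for the penalty $\lambda\|W\|_*$ when $\lambda\le1/4$ and $\epsilon\le\lambda^2(md)^{-30}$. Use $\lambda|\sum_ju_j|$ in the definition of $P_0$, so that $s=1/2-\lambda$. An $\epsilon$-optimal $\hat W$ then satisfies $\|\hat W\|_*-|\langle Q,\hat W\rangle|\le\epsilon/\lambda$ and $\|\hat W\|_*\le m/\lambda$. Lemma 9 gives $\|\hat W^\perp\|^2\le2m\epsilon/\lambda^2$, and the rest of the proof applies with $\delta=\sqrt{8m\epsilon}/\lambda$.
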